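# Soap film smoothing without a boundary model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The soap film smoother of Wood, Bravington and Hedley penalizes the Laplacian of a function over a planar region. Its boundary values must be supplied or separately modelled, since otherwise it interpolates the noise. Whether a reformulation could dispense with the boundary model was left open. We show that the need for one comes from linearizing the soap film. We replace the Laplacian by a minimal surface operator, with a weight determined by the shape of the region. Every continuous boundary function still has an extension of zero penalty. Nevertheless, with no boundary condition or boundary penalty, every near-minimizer of the penalized sum of squares attains the minimax rate $n^{-2/3}$, and is asymptotically equivalent to the original smoother supplied with the *true* boundary values. We assume a smoothly bounded region with any finite number of holes, a random design with density bounded above and below, sub-Gaussian errors, a true function in $H^2$, a smoothing parameter of the optimal order, and a nonlinearity that vanishes as a small power of $n$. The new penalty is not quadratic, and we show that no penalty vanishing on all harmonic functions can work.

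**Keywords:** Boundary conditions, convergence rate, finite window smoothing, minimal surface, oracle equivalence, penalty null space.

# 1 Introduction

We consider estimating a smooth function from noisy data scattered over a planar region $\Omega$ of complicated shape, when its values on the boundary $B$ are unknown. Wood, Bravington and Hedley (2008; henceforth WBH) proposed the penalty $J_0(f)=\int_\Omega(\Delta f)^2$. They asked four things of a smoother:

1. invariance under rotation;
2. a function of zero penalty matching essentially any given boundary values;
3. the ability to cope with islands;
4. cheap computation and easy inclusion in larger models, which they obtained from a low rank basis and quadratic penalties.

The second requirement stops heavy smoothing from tying the two sides of a peninsula together. It also makes the set of unpenalized functions infinite dimensional. WBH therefore added a spline model for the boundary values, with its own penalty. They closed by asking whether another formulation could eliminate this model, while judging that some boundary regularization must be needed. They also noted the lack of convergence rates.

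We give a penalty that meets requirements 1–3 and needs no boundary term at all. It uses the equation of a soap film without the small slope approximation. Under the assumptions of section 3, which include a smooth boundary and suitable orders for the two tuning constants, the resulting fit differs from WBH's known boundary smoother by an amount negligible relative to the error of either. At zero nonlinearity the same criterion is inconsistent.

The price is the quadratic form of requirement 4. Proposition 1 shows that this cannot be avoided by any penalty whose null functions have the usual unique continuation property. However, if the true boundary values have a square integrable second derivative, then any descent on the new criterion from a suitable linear fit has the same guarantee as a global minimizer. The same argument proves that WBH's own free boundary smoother, at full rank and suitably tuned, is asymptotically equivalent to their known boundary one.

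Earlier methods control the null space explicitly. Ramsay (2002) and Sangalli et al. (2013) impose boundary conditions, as does the consistency theory of Arnone et al. (2022). G. Stone (1988) and O. Stein et al. (2018) penalize the whole Hessian, which gives up requirement 2. Doumèche (2026) obtains minimax rates for linear differential penalties without boundary data, by adding a Sobolev norm to the penalty. We know of no earlier convergence theorem for a roughness penalty that meets requirement 2 and is used with no further regularization.

Section 2 introduces the model. Section 3 states the theorems and section 4 proves them. Section 5 draws the consequences for risk and computation.

# 2 The motivating physical model

The obstacle for linear films is general.

**Proposition 1 (Linear null spaces interpolate).** Let $\mathcal N$ be an infinite dimensional vector space of continuous functions on $\Omega$, in which only the zero function vanishes on a set of positive area. If $x_1,\dots,x_n$ are independent and have a density, then almost surely every data vector at these points is interpolated by a member of $\mathcal N$.

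*Proof.* Fix an $n$-dimensional subspace. Given $x_1,\dots,x_{k-1}$, with $k\le n$, it has a non-zero member vanishing at these points. That member is almost surely non-zero at $x_k$. These $n$ functions have a triangular, invertible evaluation matrix. □

The harmonic functions form such a space, so least squares with any non-negative penalty that vanishes on all of them reproduces the noise.

A real film differs because surface tension can transmit only a bounded vertical force per unit length. Let $w$ be smooth and positive on $\bar\Omega$, let $0<\alpha\le1$, and define

$$W=\left(1+\frac{\alpha^2|\nabla f|^2}{w^2}\right)^{1/2},\qquad Tf=\frac{\nabla f}{W},\qquad \mathcal Mf=\operatorname{div}Tf,$$

$$J_\alpha(f)=\int_\Omega (W\mathcal Mf)^2 . \tag{1}$$

When $w=1$, $W\mathcal Mf$ is proportional to the vertical speed of the graph of $\alpha f$ moving by mean curvature. Setting $\alpha=0$ recovers $J_0$. For $\alpha>0$ the flux is bounded, $|Tf|\le w/\alpha$, however wild the boundary values.

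With $w=1$, requirement 2 holds only on convex regions (Jenkins and Serrin, 1968). The weight repairs this. Let $\nu$ be the inward unit normal and $\kappa$ the curvature of $B$, positive for a disc. Call $w$ *balanced* if

$$\partial_\nu\log w=\kappa\quad\text{on }B. \tag{2}$$

On a smoothly bounded connected region, one balanced weight is found by solving $\Delta\log w=-|\Omega|^{-1}\int_B\kappa$ subject to (2) and $\int_\Omega\log w=0$. It depends only on the shape of $\Omega$, so requirements 1 and 3 are met.

**Proposition 2 (All boundary values are free).** If $\Omega$ is smoothly bounded and $w$ is balanced, then every continuous function on $B$ has an extension $f\in C^2(\Omega)\cap C(\bar\Omega)$ with $J_\alpha(f)=0$.

*Proof.* Extend $w$ smoothly and positively to the plane, constant outside a compact set. Then $\gamma=w^2|dx|^2$ is a complete metric, and

$$W^2=1+\alpha^2|\nabla_\gamma f|_\gamma^2,\qquad \operatorname{div}_\gamma(\nabla_\gamma f/W)=w^{-2}\mathcal Mf. \tag{3}$$

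So $\mathcal Mf=0$ is the minimal surface equation for $\alpha f$ in this metric. The geodesic curvature of $B$ is $w^{-1}(\kappa-\partial_\nu\log w)=0$. On a bounded smooth domain of a complete manifold, with non-negative boundary mean curvature, that equation is solvable for all continuous boundary data (Aiolfi et al., 2013, Theorem 1). □

Informally, the film can reach an outlying datum near $B$ only by raising a nearly vertical wall, and a cheap wall must follow a geodesic. When $w=1$ and $\Omega$ is a disc, this lets it pick off the vertices of the convex hull of the design. These number about $n^{1/3}$ (Rényi and Sulanke, 1963), the same order as the degrees of freedom of an optimal smoother. When $w$ is balanced, $B$ is itself geodesic and even this freedom is lost.

# 3 Theory of smoothing without a boundary model

Let $\Omega$ be a bounded connected $C^\infty$ domain, so that $B$ consists of finitely many disjoint smooth loops. We observe

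$$z_i=f^*(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$

and assume the following, for a fixed $K\ge1$.

- The $x_i$ are i.i.d., with density between $1/K$ and $K$ on $\Omega$.
- The $\epsilon_i$ are i.i.d. and independent of the design, with mean zero, variance $\sigma^2>0$ and $E\exp(\epsilon_i^2/K^2)\le2$.
- $\|f^*\|_{H^2(\Omega)}\le K$.
- The smoothing parameter satisfies $1/K\le n^{2/3}\lambda\le K$.

Write $\|\cdot\|$ for the $L^2(\Omega)$ norm, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for the norm and inner product given by averaging over the data. The criterion is

$$Q_\alpha(f)=\|z-f\|_n^2+\lambda J_\alpha(f),\qquad f\in H^2_{\rm loc}(\Omega). \tag{4}$$

Nothing is required of $f$ at $B$, not even boundedness. For $0\le\xi\le1$, call $\hat f$ a *$\xi$-minimizer* if $Q_\alpha(\hat f)\le\inf Q_\alpha+\xi n^{-2/3}$. These exist for every $\xi>0$.

Let $\mathcal H=H^2(\Omega)\cap H^1_0(\Omega)$, on which $\|v\|_{H^2}\le C\|\Delta v\|$ by elliptic regularity. The known boundary smoother of WBH is the minimizer $\tilde f$ of $Q_0$ over $f^*+\mathcal H$. It satisfies

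$$Q_0(\tilde f+v)=Q_0(\tilde f)+\|v\|_n^2+\lambda\|\Delta v\|^2,\qquad v\in\mathcal H. \tag{5}$$

We measure differences both at the data and over the region, by

$$\mathcal L(f_1,f_2)=\|f_1-f_2\|_n^2+\int_\Omega\min\{(f_1-f_2)^2,1\}.$$

**Theorem 1 (Any film regularizes itself).** Fix $\alpha\in(0,1]$ and any smooth positive $w$, for example $w=1$. With probability at least $1-Cn^{-2}$, every $1$-minimizer satisfies
$$\mathcal L(\hat f,f^*)\le Cn^{-2/3}(\log n)^C.$$
Here $C$ depends only on $\Omega,w,K$ and $\alpha$.

**Theorem 2 (Equivalence to the known boundary smoother).** There is an absolute constant $a_0>0$ with the following property. Let $w$ be balanced, let $\alpha=n^{-a}$ with $0<a\le a_0$, and put
$$I_n=\int_{\{x\in\Omega:\ \operatorname{dist}(x,B)<n^{-1/13}\}}(\Delta f^*)^2 .$$
With probability at least $1-Cn^{-2}$, every $\xi$-minimizer satisfies

$$\mathcal L(\hat f,\tilde f)\le Cn^{-2/3}\left(\xi+n^{-a/9}+I_n\right). \tag{6}$$

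Here $C$ depends only on $\Omega,w,K$ and $a$.

**Remarks.**

1. $I_n$ is uniformly bounded. It tends to zero for each fixed $f^*$, and uniformly when $\Delta f^*$ is uniformly bounded. The risk of $\tilde f$ has exact order $n^{-2/3}$ (section 5.1), so (6) is negligible beside it when $\xi\to0$.
2. The exceptional event does not depend on $\lambda$, which may therefore be chosen from the data within its range.
3. Any basis containing a $\xi$-minimizer may be used. There is no upper limit on its resolution near $B$.
4. The integral in $\mathcal L$ is capped because we do not bound the fit in the data-free fringe next to $B$. The error at the data is not capped.

# 4 Proofs of the theorems

We first bound the variation of any function with finite penalty, with a much better bound for variation parallel to $B$. These bounds limit its correlation with the noise. Finally we linearize the film away from $B$.

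## 4.1 Preliminaries

Throughout, $n$ is large, $\alpha$ is as in one of the two theorems, and $a_0\le1/6$. Put

$$L=\log n,\qquad r=n^{-1/3},\qquad h=r^{1/2},\qquad b=r^{1/4}.$$

Thus $\lambda\asymp r^2$ and $\alpha\ge r^{1/2}$. Write $X\lesssim Y$ if $X\le CL^kY$, and $X\lessapprox Y$ if $X\le C(L/\alpha)^kY$, where $k$ is an absolute constant. We write $\tilde O(Y)$ for a quantity whose modulus is $\lesssim Y$, and $[u]_y$ for $u$ truncated to $[-y,y]$.

Direct differentiation gives

$$|W\mathcal Mf-\Delta f|+|\mathcal Mf-\Delta f|\le C\min(1,\alpha^2|\nabla f|^2)\,(|\nabla^2f|+|\nabla f|). \tag{7}$$

In particular $\|\mathcal Mf\|^2\le J_\alpha(f)\le C\|f\|_{H^2}^2$. The appendix constructs a mollifier $\mathcal S$ such that, if $\|\phi\|_{H^2}\le A$,

$$\begin{gathered}\|\mathcal S\phi\|_{H^2}\le CA,\qquad \|\nabla\mathcal S\phi\|_\infty\le CLA,\qquad \|\Delta\mathcal S\phi\|\le\|\Delta\phi\|+CA/n,\\ \|\mathcal S\phi-\phi\|_\infty+\|\mathcal S\phi-\phi\|_{H^1}\le CA/n.\end{gathered} \tag{8}$$

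Let $\Phi(y)=\min(y^2,y/\alpha)$, so that $y\le\Phi(y)^{1/2}+\alpha\Phi(y)$. Regard $T$ as a function of the gradient. Its derivative is symmetric, with eigenvalues $W^{-1}$ and $W^{-3}$. Suppose that $\alpha|p_0|\le CL$, and put $y=|p-p_0|$. Then $W\le CL$ on the first $\min(y,1/\alpha)$ of the segment from $p_0$ to $p$. Integrating along the segment, and using $|T|\le C/\alpha$, gives

$$\{T(p)-T(p_0)\}\cdot(p-p_0)\gtrsim\Phi(y),\qquad |T(p)-T(p_0)|\le C\Phi(y)^{1/2}. \tag{9}$$

If also $|p_0|\le CL$, the same integration gives

$$|p-p_0-T(p)+T(p_0)|\le Cy\min\{1,\alpha^2(|p_0|+y)^2\}\lesssim\alpha^2\Phi(y)^{1/2}+\alpha\Phi(y). \tag{10}$$

Let $t$ be the distance to $B$ in the metric $\gamma=w^2|dx|^2$. It is comparable to Euclidean distance. On a fixed collar $\{t\le t_0\}$ we have smooth orthogonal coordinates $(s,t)$, where $s$ parametrizes the nearest point of $B$. Let $\chi$ be a smooth function of $t$ that rises from $0$ for $t\le b$ to $1$ for $t\ge2b$, with $|\nabla\chi|\le C/b$ and $|\Delta\chi|\le C/b^2$.

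Set $f_0=\mathcal Sf^*$. For any $f\in H^2_{\rm loc}$ with $J_\alpha(f)<\infty$, define

$$u=f-f_0,\qquad g=[u]_L,\qquad V=Tf-Tf_0,\qquad F=\operatorname{div}V,$$
$$\Psi=\Phi(|\nabla u|)1_{\{|u|<2L\}},\qquad N^2=1+J_\alpha(f)+\|g\|^2/r^2 .$$

Then $\|g\|\le Nr$ and $\|F\|\le CN$. Also $W\lesssim1+\Psi$ wherever $|u|<2L$. All estimates below are uniform in $f$.

## 4.2 Variation of a film near the boundary

**Lemma 1 (Energy).** For every $\delta>0$,
$$\int_\Omega\Psi\lessapprox N,\qquad \int_{t>\delta}\Psi\lessapprox N^2r+Nr\delta^{-1/2},\qquad \int_\Omega t\Psi\lessapprox N^2r,\qquad \int_{t>b/8}\Psi\lesssim N^2r.$$

*Proof.* Test $\operatorname{div}V=F$ against $\zeta[u]_{2L}$, where $\zeta\ge0$ is Lipschitz with compact support. Since $|[u]_{2L}|\le2|g|$, (9) gives

$$\int\zeta\Psi\lesssim\int\zeta|g||F|+\int|\nabla\zeta||g||V|. \tag{11}$$

Let $\zeta$ rise linearly from $0$ at $t=\delta/2$ to $1$ at $t=\delta$, and use $|V|\le C/\alpha$. The bound $|g|\le L$ makes the right side $\lessapprox N$, and letting $\delta\to0$ proves the first claim. Cauchy–Schwarz with $\|g\|\le Nr$ proves the second. Integrating the second over $\delta$ proves the third.

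For the fourth, take $\zeta=\zeta_1^2$, where $\zeta_1$ rises linearly between $t=b/16$ and $t=b/8$. We have $|V|\le C\Psi^{1/2}+C\alpha^{-1}1_{\{|u|\ge2L\}}$, and $|g|\le g^2$ where $|u|\ge 2L$. So the last integral in (11) is at most
$$Cb^{-1}Nr\Big(\int\zeta\Psi\Big)^{1/2}+CN^2r^2/(\alpha b).$$
Absorbing the square root gives $\int\zeta\Psi\lesssim N^2\{r+r^2/b^2+r^2/(\alpha b)\}\lesssim N^2r$. □

In the collar, let $f_\parallel$ be the derivative of $f$ along the $\gamma$-unit tangent to the level curves of $t$. Define the *tilt*
$$\Theta=(1+\alpha^2f_\parallel^2)/W\le W.$$
It is small on a steep wall parallel to $B$. We have

$$|\partial_tu|\lessapprox W,\qquad |\partial_su|\lessapprox(W\Theta)^{1/2}. \tag{12}$$

**Lemma 2 (Tilt).** Let $1/n\le\delta\le t_0/8$ and $\Sigma_\delta=\{\delta/2<t<4\delta\}$. Then

$$\int_{\Sigma_\delta\cap\{|u|<3L/2\}}\Theta\lessapprox\delta N. \tag{13}$$

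If $w$ is balanced, then also

$$\int_{\Sigma_\delta\cap\{r^{1/8}<|u|<L\}}\Theta\lessapprox\delta\,r^{5/16}N^2. \tag{14}$$

*Proof.* In this proof, gradients, divergences and areas refer to $\gamma$. Consider the stress tensor
$$A=W\,\mathrm{Id}-\alpha^2W^{-1}\nabla f\otimes\nabla f,$$
whose eigenvalues are $W$ and $1/W$. Since $\nabla W=\alpha^2W^{-1}\nabla_{\nabla f}\nabla f$, (3) gives $\operatorname{div}A=-\alpha^2w^{-2}(\mathcal Mf)\nabla f$. Hence $|\operatorname{div}A|\le C|W\mathcal Mf|$.

Also $A(\nabla t,\nabla t)=\Theta$, $A\nabla f=\nabla f/W$ and $|A\nabla t|^2\le W\Theta$. As $W\Theta\ge1$, it follows that
$$|A(\nabla u,\nabla t)|\le\alpha^{-1}+|\nabla f_0|(W\Theta)^{1/2}\lessapprox(W\Theta)^{1/2}.$$
Finally $|\operatorname{Hess}t|\le C\varkappa$, where $\varkappa=1$ in general. If $w$ is balanced, then $B$ is geodesic and $\operatorname{Hess}t$ vanishes on $B$, so we may take $\varkappa=t$.

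Let $\psi$ be continuous and vanish outside $[\delta/2,t_0]$. Give it slope $1$ on $[\delta/2,4\delta]$, keep it constant up to $t_0/2$, and let it fall linearly after that. Thus $0\le\psi\le4\delta$. For a smooth $\eta\ge0$, integrate $\operatorname{div}A$ by parts against $\psi(t)\eta(u)\nabla t$:
$$\int\psi'\eta\,\Theta=-\int\psi\left\{\eta'A(\nabla u,\nabla t)+\eta\langle A,\operatorname{Hess}t\rangle+\eta\langle\operatorname{div}A,\nabla t\rangle\right\}.$$
Where $\psi'<0$ we have $|\psi'|\Theta\le C\delta\varkappa W$. Therefore

$$\int_{\Sigma_\delta}\eta(u)\Theta\lessapprox\delta\int_{\delta/2<t<t_0}\left\{|\eta'(u)|(W\Theta)^{1/2}+\eta(u)\big(\varkappa W+|W\mathcal Mf|\big)\right\}. \tag{15}$$

First take $\eta=1$ on $[-3L/2,3L/2]$, supported in $(-2L,2L)$, with $\eta$ and $\eta'$ bounded. Lemma 1 gives $\int_{|u|<2L}W\lessapprox N$, and (13) follows. Summing (13) over dyadic scales yields

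$$\int_{\{\delta/2<t<t_0,\ |u|<3L/2\}}\Theta/t\lessapprox N. \tag{16}$$

Now let $w$ be balanced and put $y=r^{1/8}$. Take $0\le\eta\le1$ with $\eta(u)=1$ for $y\le|u|\le L$, with $|\eta'|\le C/y$, and with $\eta(u)$ vanishing outside $E=\{y/2<|u|<3L/2\}$. Both $|E|$ and $|E|^{1/2}$ are at most $CNr/y$. By Lemma 1 and Cauchy–Schwarz,
$$\int_EtW+\int_E|W\mathcal Mf|\lessapprox N^2r/y.$$
Writing $W\Theta=(tW)(\Theta/t)$ and using (16), the first term of the integral in (15) contributes $\lessapprox y^{-1}(N^3r/y)^{1/2}$. The right side of (15) is therefore $\lessapprox\delta N^2r^{1/2}y^{-3/2}$, which is (14). □

## 4.3 From integrals to data

A *rectangle* $P$ means a coordinate rectangle, in either Cartesian or collar coordinates, with sides $\ell_1\ge\ell_2$. In the collar, $\ell_1$ is the side in the $s$ direction. All Cartesian rectangles will be squares. Coordinate area and true area are comparable. Let $P^+$ be the concentric dilate of $P$ by $3/2$, always assumed to have closure in $\Omega$. Put
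$$\theta=(\ell_2/\ell_1)^{1/2},\qquad|\nabla G|_\theta=\theta^{-1}|\partial_1G|+\theta|\partial_2G|.$$

In the next two lemmas, $f_1$ is any $H^2$ function on the dilated rectangles with $\alpha|\nabla f_1|\le CL$, and
$$G=\beta(f-f_1),\qquad F_1=\mathcal Mf-\mathcal Mf_1,$$
where $\beta$ is non-decreasing and $1$-Lipschitz, with $|\beta|\le L$.

**Lemma 3 (Oscillation).**
$$\operatorname{osc}_PG\lesssim|P|^{-1/2}\int_{P^+}|\nabla G|_\theta+|P|^{1/2}\|F_1\|_{L^2(P^+)}+\alpha^2\|F_1\|^2_{L^2(P^+)}.$$

*Proof.* Average the variation of $G$ along the boundaries of the concentric rectangles between $P$ and $P^+$. This produces one such rectangle $D$ with
$$\operatorname{osc}_{\partial D}G\le C|P|^{-1/2}\int_{P^+}|\nabla G|_\theta.$$

For $y\ge\max_{\partial D}(f-f_1)$, put $u_y=(f-f_1-y)_+1_D$, and let $m(y)$ be the area of $\{u_y>0\}$. Testing against $u_y$ and using (9) gives $\int\Phi(|\nabla u_y|)\le\Gamma\|u_y\|$, where $\Gamma\lesssim\|F_1\|_{L^2(P^+)}$ does not depend on $y$. By the planar Sobolev inequality,
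$$\|u_y\|\le\int|\nabla u_y|\le\{m(y)\Gamma\|u_y\|\}^{1/2}+\alpha\Gamma\|u_y\|.$$

If $\alpha\Gamma>1/2$, then $\operatorname{osc}_PG\le2L\le8L\alpha^2\Gamma^2$, which suffices. Otherwise $\|u_y\|\le4\Gamma m(y)$. The function $Y(y)=\int u_y$ has $Y'=-m$ almost everywhere, so
$$Y\le4\Gamma(-Y')^{3/2}\le4\Gamma|D|^{3/2}.$$
Thus $Y^{1/3}$ decreases at rate at least $(4\Gamma)^{-2/3}/3$ while it is positive. It follows that
$$\max_D(f-f_1)\le\max_{\partial D}(f-f_1)+12\Gamma|D|^{1/2}.$$
The same argument applies to the minimum. Both inequalities survive composition with $\beta$. □

A *block family* is a deterministic set of $m$ non-overlapping congruent rectangles, each of coordinate area at least $L^2/n$. Let $U$ be their union and $U^+$ the union of their dilates. Quarter each block repeatedly until the pieces have coordinate area in $[L^2/n,4L^2/n)$, and call the final pieces *cells*.

We shall use a deterministic collection of $O(n)$ sets, each of area at least $cL^2/n$. It consists of the pieces, at all levels, of the block families in Lemma 5; the innermost layer in that lemma; and those squares of a grid with spacing $L/\sqrt n$ that lie in $\Omega$. Let $\mathcal E$ be the event that $\max|\epsilon_i|\le L/2$ and that, for each such set $P$ and each $\omega\in\{\chi,1-\chi\}$,

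$$\frac{n|P|}{2K}\le\#\{i:x_i\in P\}\le2Kn|P|,\qquad\Big|\sum_{x_i\in P}\omega(x_i)\epsilon_i\Big|\le L(n|P|)^{1/2}. \tag{17}$$

The binomial and sub-Gaussian tail bounds give $\Pr(\mathcal E^c)\le Cne^{-cL^2}\le Cn^{-2}$. For the rest of section 4 we work on $\mathcal E$.

Define
$$\mathcal D(\phi)=|\langle\epsilon,\phi\rangle_n|+(\|\phi\|^2-4K\|\phi\|_n^2)_++(\|\phi\|_n^2-4K\|\phi\|^2)_+ .$$
This is subadditive over functions with disjoint supports.

**Lemma 4 (Sampling).** For each of these block families and $\omega\in\{\chi,1-\chi\}$,
$$\mathcal D(\omega G1_U)\lesssim(m/n)^{1/2}\|G\|_{L^2(U)}+Z,$$
where
$$Z=r^{3/2}\int_{U^+}|\nabla G|_\theta+r^3\|F_1\|^2_{L^2(U^+)}+r^{5/2}.$$

*Proof.* The dilated cells have bounded overlap. Lemma 3 and Cauchy–Schwarz therefore give

$$n^{-1}\sum_{\text{cells }P}\operatorname{osc}_PG\lesssim Z. \tag{18}$$

Let $G_P$ be the coordinate mean of $G$ on $P$. Write $G(x_i)$ as its block mean, plus the successive differences of means down to its cell, plus a remainder.

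By (17), the block means contribute $\lesssim(m/n)^{1/2}\|G\|_{L^2(U)}$ to $\langle\epsilon,\omega G1_U\rangle_n$. If $P$ is a quarter of $P'$, Poincaré's inequality gives
$$|G_P-G_{P'}|\le C|P|^{-1/2}\int_{P'}|\nabla G|_\theta.$$
So each of the $O(L)$ levels contributes $\lesssim n^{-1/2}\int_U|\nabla G|_\theta$. Each cell holds $O(L^2)$ data, so the remainders contribute $\lesssim Z$ by (18).

On each cell, $\phi=\omega G$ satisfies $\sup\phi^2\le2\inf\phi^2+2(\operatorname{osc}\phi)^2$. By the counts in (17), the other two terms of $\mathcal D$ are at most $C\sum|P|(\operatorname{osc}_P\phi)^2$. On a cell $t$ varies by at most $CL/\sqrt n$, so
$$(\operatorname{osc}_P\phi)^2\lesssim\operatorname{osc}_PG+(nb^2)^{-1}.$$
Since $(nb^2)^{-1}=r^{5/2}$, (18) completes the proof. □

## 4.4 How much noise a film can fit

**Lemma 5 (Noise).** For any $w$,

$$\mathcal D(\chi g)\lesssim r^2(N+r^{1/2}N^2),\qquad \mathcal D((1-\chi)g)\lessapprox r^2(N+r^{1/16}N^2). \tag{19}$$

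If $w$ is balanced, then

$$\mathcal D((1-\chi)g)\lessapprox r^{2+1/128}N^2. \tag{20}$$

*Proof.* We use Lemma 4 with $f_1=f_0$. Cover $\{t\ge b\}$ by $O(b^{-2})$ Cartesian blocks of side $cb$, with $U^+\subset\{t>b/2\}$. The last part of Lemma 1 gives $\int_{U^+}|\nabla g|\lesssim Nr^{1/2}+N^2r$. This proves the first bound in (19).

Split $\{t<2b\}$ into $O(L)$ strips $U=\{\delta\le t<2\delta\}$, with $\delta=2^{-j}b$, and an innermost layer. On each loop, tile the strip by a single row of blocks of height $\delta$. The lengths given below are increased by a factor of at most $2$ to make the blocks fit. In each case the blocks have area at least $L^2/n$, and $U^+\subset\Sigma_\delta$. The last two terms of $Z$ are always $O(r^{5/2}N^2)$.

*(i) Strips with $r^{2/3}\le\delta\le b$.* Use squares, so that $\theta\asymp1$ and $m\le Cr^{-2/3}$. The block term in Lemma 4 is $O(r^{2+1/6}N)$. Lemma 1 gives $\int_{U^+}\Psi\lessapprox N^2r\delta^{-1/2}$. Hence
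$$\int_{U^+}|\nabla g|\lessapprox Nr^{1/2}\delta^{1/4}+N^2r\delta^{-1/2}\le2N^2r^{1/2+1/16}.$$
The strip contributes $\lessapprox r^{2+1/16}N^2$.

*(ii) Strips with $L^2r^2\le\delta<r^{2/3}$.* Put $q=r\delta^{-1/2}$, so that $\delta\le q\le1/L$, and put $N'=N+r^{1/3}N^2$. Use blocks of length $(\delta q)^{1/2}$. Their area is of order $r^3q^{-5/2}$, and
$$\theta\asymp(\delta/q)^{1/4},\qquad m\asymp q^{1/2}/r.$$
The block term is $O(r^2q^{1/4}N)$. By Lemma 1, $\int_{U^+\cap\{|u|<L\}}W\lessapprox qN'$. Then (12), (13) and Cauchy–Schwarz give
$$\int_{U^+}|\partial_tg|\lessapprox qN',\qquad\int_{U^+}|\partial_sg|\lessapprox(\delta q)^{1/2}N'.$$
Thus $\int_{U^+}|\nabla g|_\theta\lessapprox\delta^{1/4}q^{3/4}N'=r^{1/2}q^{1/4}N'$. The strip contributes $\lessapprox r^2q^{1/4}N'$.

The remaining layer has width less than $2L^2r^2$. It contributes $\lesssim r^2$, by counting its points and using $|g|,|\epsilon_i|\le L$. This proves (19).

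If $w$ is balanced, use (ii) only for $\delta\ge r^{31/16}$, where $q^{1/4}\le r^{1/128}$. Continue as follows.

*(iii) Strips with $Lr^{33/16}\le\delta<r^{31/16}$.* Replace $g$ by $G=[u]_L-[u]_{r^{1/8}}$. Since $|g-G|\le r^{1/8}$, this changes $\mathcal D$ by $\lesssim r^{1/8}\delta\le r^{2+1/16}$. Use blocks of length $\delta r^{-9/8}$, so that
$$\theta\asymp r^{9/16},\qquad m\le Cr^{-15/16}.$$
The block term is $O(r^{2+1/32}N)$. By Lemma 1, (12) and (14),
$$\int_{U^+}|\partial_tG|\lessapprox N,\qquad\int_{U^+}|\partial_sG|\lessapprox(N\cdot\delta r^{5/16}N^2)^{1/2}\le N^{3/2}r^{9/8}.$$
Hence $Z\lessapprox r^{2+1/16}N^2$.

The remaining layer now contributes $\lesssim r^{2+1/16}$, and (20) follows. □

We now fix $a_0$ small enough that, in the setting of Theorem 2, (20) implies

$$\mathcal D((1-\chi)g)\lesssim\alpha r^2N^2. \tag{21}$$

This is possible because the power of $1/\alpha$ hidden in (20) is absolute.

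## 4.5 Proof of Theorem 1

Since $|z_i-f_0(x_i)|\le L$, truncation moves $u(x_i)$ towards $z_i-f_0(x_i)$ without passing it. With (8), this gives

$$\|z-f\|_n^2\ge\|u-g\|_n^2+\|\epsilon-g\|_n^2-CL/n. \tag{22}$$

Suppose that $f$ and a number $\Pi\ge0$ satisfy

$$\|z-f\|_n^2+\lambda\Pi\le\|\epsilon\|_n^2+Cr^2. \tag{23}$$

Then
$$\|u-g\|_n^2+\|g\|_n^2+\lambda\Pi\le2\langle\epsilon,g\rangle_n+Cr^2.$$
Put $\mathcal D^*=\mathcal D(\chi g)+\mathcal D((1-\chi)g)$. We have $|\langle\epsilon,g\rangle_n|\le\mathcal D^*$ and $\|g\|^2\le C\|g\|_n^2+2\mathcal D^*$. Lemma 5 therefore yields

$$r^{-2}(\|u\|_n^2+\|g\|^2)+\Pi\lesssim N+\rho N^2, \tag{24}$$

where $\rho=r^{1/16}$ in the setting of Theorem 1 and $\rho=\alpha$ in that of Theorem 2. If also $J_\alpha(f)\le C(1+\Pi)$, then $N^2\lesssim N+\rho N^2$. Since $\rho$ is a negative power of $n$, it follows that

$$N\lesssim1,\qquad\Pi\lesssim1,\qquad\|u\|_n+\|g\|\lesssim r. \tag{25}$$

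Comparison with $f^*$ shows that a $1$-minimizer satisfies (23) with $\Pi=J_\alpha(f)$. As $\min\{(f-f^*)^2,1\}\le2g^2+Cn^{-2}$, Theorem 1 follows. □

## 4.6 Proof of Theorem 2

**Lemma 6 (Linearization).** In the setting of Theorem 2, suppose that $N\lesssim1$. Then $u=g$ on $\{t\ge b\}$, and there is a function $e$ such that
$$\bar f=f^*+\chi(g-e)+\chi(f_0-f^*)$$
belongs to $f^*+\mathcal H$ and

$$J_0(\bar f)\le J_\alpha(f)+I_n+\tilde O(\alpha^{1/2}), \tag{26}$$

$$|\langle\epsilon,\chi e\rangle_n|+\|\chi e\|_n^2+\|\chi e\|^2\lesssim\alpha^{1/4}r^2. \tag{27}$$

*Proof.* Write $\Omega_y=\{t>yb\}$. We have $\|g\|\lesssim h^2$ and, by Lemma 1, $\int_{\Omega_{1/8}}\Psi\lesssim h^2$. On a square of side $h$ meeting $\Omega_{1/6}$, Lemma 3 gives $\operatorname{osc}g\lesssim h+\alpha^2$, while the root mean square of $g$ is $\lesssim h$. Hence $|g|\le1$, and so $u=g$, on $\Omega_{1/6}$. There, with $R=\nabla u-V$, (10) gives

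$$|\nabla u|\le\Psi^{1/2}+\alpha\Psi,\qquad|R|\lesssim\alpha^2\Psi^{1/2}+\alpha\Psi. \tag{28}$$

Let $k$ be a smooth radial probability kernel scaled to radius $\ell=\alpha^{1/4}h$. On $\Omega_{1/4}$ put $f_1=k*f$ and $e=f-f_1$. Then $\bar f=f^*+\chi(f_1-f^*)\in f^*+\mathcal H$.

*The penalty.* We have
$$\Delta f=\mathcal Mf+(\Delta f_0-\mathcal Mf_0)+\operatorname{div}R,$$
and the middle term has norm $\lesssim\alpha^2$ by (7). In the following bounds, norms are over $\Omega_{1/4}$. The function $f_0-k*f_0$ has norm $O(\ell^2)$ and its gradient has norm $O(\ell)$. Young's convolution inequality and (28) give

$$\begin{aligned}\|\Delta f_1-k*\mathcal Mf\|&\lesssim\alpha^2+\alpha^2h/\ell+\alpha h^2/\ell^2\lesssim\alpha^{1/2},\\ \|\nabla f_1\|_\infty+\|\nabla^2f_1\|&\lesssim1+h/\ell+\alpha h^2/\ell^2\lesssim\alpha^{-1/4},\\ \|\nabla(f_1-f^*)\|&\lesssim h,\qquad\|f_1-f^*\|\lesssim h^2.\end{aligned} \tag{29}$$

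So $\Delta\bar f$ differs from $(1-\chi)\Delta f^*+\chi\,(k*\mathcal Mf)$ by $\lesssim\alpha^{1/2}+h/b\lesssim\alpha^{1/2}$ in $L^2$. By convexity, the latter function has squared norm at most $I_n+\|\mathcal Mf\|^2$. This proves (26).

*The size of $e$.* On a square $P$ of side $\ell$, the Sobolev–Poincaré inequality gives $\|u-k*u\|_{L^2(P)}\le C\int_{3P}|\nabla u|$. Square this, sum over a grid and use (28). The result is
$$\|e\|_{L^2(\Omega_{1/2})}\lesssim\ell h+\alpha h^2+\ell^2\lesssim\alpha^{1/4}r.$$

*The variation of $e$.* Take a smooth cutoff $\zeta$ equal to $1$ on $\Omega_{1/3}$, supported in $\Omega_{1/4}$, with $|\nabla\zeta|\le C/b$. On the whole plane,
$$\Delta(\zeta u)=F'+\operatorname{div}R',\qquad F'=\zeta F+\nabla\zeta\cdot V,\qquad R'=\zeta R+u\nabla\zeta.$$
Here $\|F'\|\lesssim1$, and $\|R'\|_{L^1}\lesssim\alpha^2h+\alpha h^2+h^2/b\lesssim\ell$. We have
$$\nabla\{\zeta u-k*(\zeta u)\}=\nabla\Delta^{-1}(F'-k*F')+\nabla\Delta^{-1}\operatorname{div}(R'-k*R').$$
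The first term has $L^2$ norm $\lesssim\ell$, by Plancherel's theorem. For the second, the Calderón–Zygmund theorem (E. M. Stein, 1970, chapter II) states that
$$|\{|\nabla\Delta^{-1}\operatorname{div}X|>y\}|\le C\|X\|_{L^1}/y.$$
Hence $|\Omega_{1/2}\cap\{|\nabla e|>y\}|\lesssim\ell/y$ for all $y>0$. Integrating over $1/n<y<n$ gives $\int_{\Omega_{1/2}}\min(|\nabla e|,n)\lesssim\ell$.

Where $|\nabla e|>n$, (29) implies $|\nabla u|\ge|\nabla e|/2>1/\alpha$, and so $|\nabla e|\le2\alpha\Psi$. Altogether $\int_{\Omega_{1/2}}|\nabla e|\lesssim\ell$.

Finally apply Lemma 4 to the Cartesian family, with this $f_1$ and $G=[e]_L=e$. By (7) and (29), $\|F_1\|^2_{L^2(U^+)}\lesssim\alpha^{-1/2}$. Therefore
$$\mathcal D(\chi e)\lesssim r^{9/4}+r^{3/2}\ell+r^3\alpha^{-1/2}+r^{5/2}\lesssim\alpha^{1/4}r^2.$$
With the bound on the size of $e$, this proves (27). □

To finish the proof of Theorem 2, let $f$ satisfy (23) with $\Pi=J_\alpha(f)$, so that (25) and Lemma 6 apply. By (27) and $\|g\|_n\lesssim r$,
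$$\|z-\bar f\|_n^2=\|\epsilon-\chi g\|_n^2+\tilde O(\alpha^{1/8}r^2).$$
By (21) and $1-\chi^2\ge(1-\chi)^2$,
$$\|\epsilon-g\|_n^2\ge\|\epsilon-\chi g\|_n^2+\|(1-\chi)g\|_n^2-\tilde O(\alpha r^2).$$
Put $v=\bar f-\tilde f\in\mathcal H$. Combining these with (22), (26) and (5) gives

$$\begin{aligned}&\|u-g\|_n^2+\|(1-\chi)g\|_n^2+\|v\|_n^2+\lambda\|\Delta v\|^2\\ &\qquad\le Q_\alpha(f)-Q_0(\tilde f)+\lambda I_n+\tilde O(\alpha^{1/8}r^2).\end{aligned} \tag{30}$$

Now
$$f-\tilde f=(u-g)+(1-\chi)g+\chi e+v+O(1/n).$$
So (27) and (30) bound $\|f-\tilde f\|_n^2$. Wherever $u\ne g$ we have $|(1-\chi)g|=L\ge1$. The integral in $\mathcal L(f,\tilde f)$ is therefore at most
$$C\{\|(1-\chi)g\|^2+\|\chi e\|^2+\|v\|^2+n^{-2}\}.$$
The first two terms are controlled by (21), (27) and (30).

For the third, extend $v$ boundedly to $H^2(\mathbb R^2)$ and use the grid of spacing $L/\sqrt n$. Each square $P$ meeting $\Omega$ either satisfies (17) or contains a point of $B$, where $v=0$. Also $\operatorname{osc}_Pv\le C\|v\|_{H^2(P)}$, by the scaled Sobolev inequality. Hence
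$$\|v\|^2\le C\|v\|_n^2+CL^2n^{-1}\|\Delta v\|^2,$$
which is controlled by (30). We have proved

$$\mathcal L(f,\tilde f)\le C\{Q_\alpha(f)-Q_0(\tilde f)\}_++Cr^2I_n+\tilde O(\alpha^{1/8}r^2). \tag{31}$$

It remains to compare $\inf Q_\alpha$ with $Q_0(\tilde f)$. If $\|\phi\|_{H^2}\le A$ with $A\ge1$, then (7) and (8) give

$$Q_\alpha(\mathcal S\phi)\le Q_0(\phi)+\tilde O(\alpha^2A^4r^2). \tag{32}$$

Since $Q_0(\tilde f)\le Q_0(f^*)$, the function $\tilde f$ satisfies (23) with $\Pi=J_0(\tilde f)$. Also $J_\alpha(\tilde f)\le C\|\tilde f\|_{H^2}^2\le C(1+\Pi)$. So (25) gives $\|\tilde f\|_{H^2}\lesssim1$, and (32) gives
$$\inf Q_\alpha\le Q_0(\tilde f)+\tilde O(\alpha^2r^2).$$
Applying (31) to a $\xi$-minimizer proves (6). □

# 5 Consequences for actual smoothers

## 5.1 Risk

**Corollary 1 (No first order cost).** In the setting of Theorem 2, let $\lambda$ be deterministic and let $\hat f$ be a measurable choice of $\xi_n$-minimizer. Then $E\|\hat f-f^*\|_n^2\le Cn^{-2/3}$, uniformly over $\|f^*\|_{H^2}\le K$. If $\xi_n\to0$, then for each fixed $f^*$,
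$$\frac{E\|\hat f-f^*\|_n^2}{E\|\tilde f-f^*\|_n^2}\to1.$$

*Proof.* Both fits have mean squared residual at most $\|\epsilon\|_n^2+C$. So $\mathcal E^c$ contributes $O(1/n)$ to $E\|\hat f-\tilde f\|_n^2$. By (6), it suffices to show that the risk of $\tilde f$ has exact order $r^2$.

Give $\mathcal H$ the norm $\|\Delta v\|$. Let $M$ be the operator of the form $\|v\|_n^2$, with eigenvalues $\mu_j$. Conditionally on the design, the squared bias is at most $\lambda J_0(f^*)$, by comparison with $f^*$ for noiseless data. The variance is
$$\frac{\sigma^2}{n}\sum_j\left(\frac{\mu_j}{\mu_j+\lambda}\right)^2.$$
The $j$th Dirichlet eigenvalue of $\Omega$ is at least $cj$, so the $j$th eigenvalue of $EM$ is at most $Cj^{-2}$. Concavity of $M\mapsto\operatorname{tr}\{M(M+\lambda)^{-1}\}$ bounds the expected sum by $\sum_j\min\{1,C/(\lambda j^2)\}\le C/r$.

For the lower bound, take $c/r$ disjoint smooth bumps of radius $h$ in a fixed interior disc. On $\mathcal E$, their span satisfies $\|v\|_n^2\ge ch^4\|\Delta v\|^2$. So at least $c/r$ of the $\mu_j$ exceed $c\lambda$, and the variance is at least $c\sigma^2r^2$. □

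For Gaussian errors, $n^{-2/3}$ is the minimax rate for two derivatives in the plane (C. J. Stone, 1982). The usual lower bound uses interior bumps, so it applies even when the boundary values are known.

## 5.2 Starting values and the original free boundary smoother

The criterion (4) need not be convex, but global optimization can be avoided. Let $J_B(f)$ be the integral over $B$ of the squared second derivative of $f|_B$ with respect to arc length. Let $f^\circ$ minimize the quadratic criterion
$$Q_0(f)+\lambda\alpha^{1/4}J_B(f)$$
over $H^2(\Omega)$. This is the free boundary smoother of WBH without rank reduction.

**Corollary 2 (Any descent suffices).** In the setting of Theorem 2, suppose also that $J_B(f^*)\le K$. With probability at least $1-Cn^{-2}$, the bound (6) with $\xi=0$ holds for $f^\circ$, and for every $f\in H^2_{\rm loc}(\Omega)$ with $Q_\alpha(f)\le Q_\alpha(\mathcal Sf^\circ)$.

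*Proof.* Work on $\mathcal E$. Given $\phi\in H^2$, let $\phi_0$ be the harmonic function that equals, on each loop, the mean of $\phi$ on that loop. Elliptic regularity gives $\|\phi-\phi_0\|_{H^2}^2\le C\{J_0(\phi)+J_B(\phi)\}$. The function $\phi_0$ lies in a fixed finite dimensional space of smooth functions, so (17) gives $\|\phi_0\|_{H^2}\le C\|\phi_0\|_n$. Thus
$$\|\phi\|_{H^2}^2\le C\{\|\phi\|_n^2+J_0(\phi)+J_B(\phi)\},$$
and $f^\circ$ exists uniquely.

Put $\mu=\alpha^{1/4}$ and $\Pi=J_0(f^\circ)+\mu J_B(f^\circ)$. Comparison with $\tilde f$ gives both (23) and $Q_0(f^\circ)\le Q_0(\tilde f)+C\mu r^2$. Since $\|f^\circ\|_n\lesssim1$, we have $\|f^\circ\|_{H^2}^2\lesssim1+\Pi/\mu$.

Now (24) gives $\mu N^2\lesssim N+\alpha N^2$. Hence $N$, $\Pi$ and $\|f^\circ\|_{H^2}$ are all $\lesssim1/\mu$. By (32),
$$Q_\alpha(\mathcal Sf^\circ)\le Q_0(\tilde f)+C\mu r^2.$$
So (31) gives the claim for each $f$ in the statement, including $\mathcal Sf^\circ$. By (8) it follows for $f^\circ$. □

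## 5.3 Comparison with alternative approaches

Mean curvature penalties have been used in image denoising (Zhu and Chan, 2012), with the aim of preserving edges and contrast. Area bounds for graphs of finite bending energy, under prescribed boundary data, are due to Deckelnick et al. (2017). The nearest statistical analogue of the present effect is convex regression (Seijo and Sen, 2011), where least squares over an infinite dimensional nonlinear class is also consistent without a norm constraint.

Several of the tools above are borrowed. Lemma 2 is a first variation argument in the style of Allard (1972). Lemma 3 combines the Courant–Lebesgue choice of a good contour with the truncation method of Stampacchia (1965). Lemma 4 is an anisotropic, random design relative of the noise bound for planar total variation denoising (Hütter and Rigollet, 2016). The new step is to combine them so as to control the noise right up to a boundary on which nothing is prescribed.

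# 6 Discussion

An infinite dimensional set of unpenalized functions does not in itself call for a boundary model. What matters is how much noise those functions can fit. Harmonic functions can fit all of it. Minimal graphs with a balanced weight take the same range of boundary values, but the bound on their flux keeps extreme boundary values from reaching more than a negligible share of the data.

The results are asymptotic. We have not optimized $a_0$ or the exponents in (6), and we make no claim about performance at practical sample sizes. The true function is assumed to lie in $H^2$ up to the boundary, although the fitted function is not. Regions with corners, non-quadratic likelihoods and the behaviour of GCV are not covered. Nor have we proved that exact minimizers exist, which the theorems do not need. The convex hull heuristic of section 2 suggests that (6) fails when part of $B$ is strictly convex in the metric $\gamma$, but we have not proved this.

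## Appendix. The mollifier

Let $X$ be a smooth compactly supported vector field that equals the gradient of the signed distance to $B$, positive inside, near $B$. For large $n$, the map $\Xi(x)=x+n^{-2}X(x)$ is a diffeomorphism that takes the $n^{-2}/2$ neighbourhood of $\Omega$ into $\Omega$. Define $\mathcal S\phi$ as the convolution of $\phi\circ\Xi$ with a smooth probability kernel of radius $n^{-2}/4$.

The map $\Xi$ is within $Cn^{-2}$ of the identity in $C^2$, and convolution does not increase $L^2$ norms. This gives the bounds on $\|\mathcal S\phi\|_{H^2}$ and $\|\Delta\mathcal S\phi\|$ in (8). The approximation bounds follow by extending $\phi$ to $H^2(\mathbb R^2)\subset C^{0,1/2}$, since only displacements of order $n^{-2}$ are involved. Finally, Hölder's and Sobolev's inequalities give, for $q\ge2$,
$$\|\nabla\mathcal S\phi\|_\infty\le Cn^{4/q}\|\nabla\phi\|_{L^q}\le Cqn^{4/q}\|\phi\|_{H^2}.$$
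Taking $q=\log n$ completes (8).
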